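# Statistical Limits of the Lasso-Penalized Kronecker Likelihood for Matrix-Valued Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the row and column graphs of a stationary $p\times p$ matrix-valued Gaussian time series by a lasso-penalized frequency-domain likelihood. Tugnait obtained convergence rates for the two convex subproblems of this bi-convex problem. We show that these rates do not extend to the problem itself, through lower bounds that hold simultaneously for all stationary points and all tuning parameters. Let $K\ge p$ be the number of frequencies per window, and let $\eta$ be the Frobenius norm of the off-diagonal part of the true row precision matrix. For row edges of comparable strength, the best stationary point has root-mean-square error of exact order $[K(1+\eta^2)]^{-1/2}$, whereas the subproblem rate is $(Kp)^{-1/2}$ up to a logarithm. In the worst case, penalization does not enlarge the range of dimensions in which a consistent stationary point exists. For graph recovery we exhibit a sharp threshold at edge strength of order $(Kp)^{-1/4}$. Fixed points of the flip-flop algorithm with rescaling escape these estimation bounds.

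## I. Introduction

A Gaussian graphical model records conditional independence through the zeros of a precision matrix. For a stationary Gaussian time series the same role is played by the inverse power spectral density (PSD): two components are conditionally independent given the others exactly when their entry vanishes at all frequencies [2].

When each observation is a $p\times q$ matrix, a Kronecker model replaces one graph on $pq$ nodes by a row graph and a column graph. Tugnait [1] extended this model to dependent observations. His estimator is defined by a frequency-domain likelihood, with a lasso penalty on the row precision matrix $\Omega$ and a sparse-group lasso penalty on the inverse column spectrum $\Gamma$. It is computed by alternating (flip-flop) minimization, with $\Gamma$ rescaled after each update.

Theorems 2 and 3 of [1] bound the error of one update when the other factor is held near its true value. The convergence theory invoked there for the iteration concerns stationary points of the joint objective. A natural improvement would be to prove the same rates for the global minimizer, or at least for some stationary point.

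Our objective is to determine how far this improvement is possible. We allow the tuning parameters and the stationary point to be chosen with knowledge of both the data and the truth.

### A. Related Work

For i.i.d. matrix observations, penalized Kronecker likelihoods were studied in [3]–[5]. The rescaled iteration was analyzed in [6], and [7] estimates the two factors separately. Sun and Khare [8] identified errors in earlier analyses of the joint penalized estimator and proved new upper bounds. We know of no earlier lower bound for its stationary points. Minimax arguments cannot give the bounds below, since other estimators do better on the same models.

Near-optimal rates for the unpenalized estimator are given in [9], and its sample threshold is sharpened in [10]. Its existence when several populations share one factor is treated in [11]. Our Theorem 2(i) is a simple windowed counterpart of the bounds in [9].

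We start from the fact that two homogeneous penalties on the factors of a product must balance at a stationary point. This is familiar from matrix factorization and weight decay; see [12]. Our contribution is its exact statistical cost. We also use the local convexity argument of [13] and a primal-dual witness as in [14].

### B. Our Contributions, Outline and Notation

The model and the objective are given in Secs. II and III. Sec. IV distinguishes stationary points from fixed points of the rescaled algorithm. Sec. V states the lower bounds (Theorem 1), the upper bounds (Theorem 2) and the graph recovery threshold (Theorem 3). Proofs are in three appendices.

*Notation.* For an $m\times m$ matrix $U$, we write $\|U\|$ for the operator norm, $\|U\|_F$ for the Frobenius norm, and $\|U\|_1$, $\|U\|_\infty$ for the entrywise norms. The off-diagonal part is $U^-$. We set
$$\tau(U)=\operatorname{tr}(U)/m,\qquad \langle U,V\rangle=\tau(UV),\qquad \|U\|_r=\|U\|_F/\sqrt m .$$
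For $x\in\mathbb C^M$, let $\operatorname{avg}(x)=M^{-1}\sum_k|x_k|$ and $\operatorname{rms}(x)=(M^{-1}\sum_k|x_k|^2)^{1/2}$. For $V=\operatorname{diag}(V_1,\dots,V_M)$, the vector $V^{(ij)}\in\mathbb C^M$ collects the entries $[V_k]_{ij}$.

Positive constants $c,C$ depend only on the constants in (B1)–(B3) below. The abbreviation w.h.p. means with probability tending to one.

## II. System Model

We observe $n$ consecutive values of a zero-mean Gaussian series $Z(t)\in\mathbb R^{p\times q}$ whose vectorization has PSD $\bar S(f)\otimes\Sigma$. We work in the frequency-domain model of [1]. The Fourier coefficients form $M$ windows of $K$ frequencies, and
$$D_{k\ell}=\Sigma^{1/2}X_{k\ell}S_k^{1/2},\qquad k\le M,\ \ell\le K, \tag{1}$$
where all entries of all $X_{k\ell}$ are i.i.d. $\mathcal N_c(0,1)$. Here $S_k$ is the complex conjugate of $\bar S$ on window $k$; conjugation affects neither graphs nor errors. Model (1) is exact for a temporally white series, so our lower bounds do not come from the frequency-domain approximation.

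Put $S=\operatorname{diag}(S_1,\dots,S_M)$, $\Omega^\diamond=\Sigma^{-1}$ and $\Gamma^\diamond=S^{-1}$. We use the regime of [1, Remark 2(i)]. For a constant $b>1$, assume:

- **(B1)** $p=q\asymp n^\nu$, $K\asymp n^\mu$ and $MK\asymp n$, where $\nu>0$ and $1/2<\mu<1$.
- **(B2)** The eigenvalues of $\Sigma$ and $S$ lie in $[1/b,b]$.
- **(B3)** Each true graph has at most $bp$ edges, and $\|(\Gamma^\diamond)^-\|_1\ge Mp/b$.

The last condition holds, for example, for a column chain with edges of fixed strength. In this regime the Frobenius rates of [1] for $\Omega$ and $\Gamma$ have orders
$$r_p=\sqrt{\ln(n)/n},\qquad r_q=\sqrt{M\ln(n)/K}. \tag{2}$$
Both tend to zero for every $\nu$.

## III. Penalized Negative Log-Likelihood

Let $\Omega$ be real symmetric and $\Gamma=\operatorname{diag}(\Phi_1,\dots,\Phi_M)$ Hermitian. Define a linear map and its adjoint by
$$\mathcal T\Gamma=\frac1{MKp}\sum_{k,\ell}\operatorname{Re}\big(D_{k\ell}\Phi_kD_{k\ell}^H\big),\qquad [\mathcal T^\dagger\Omega]_k=\frac1{Kp}\sum_\ell D_{k\ell}^H\Omega D_{k\ell}.$$
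For $\alpha\in[0,1]$, let
$$A(\Omega)=\frac{\|\Omega^-\|_1}{p},\qquad B(\Gamma)=\frac1p\sum_{i\ne j}\Big[\alpha\operatorname{avg}(\Gamma^{(ij)})+(1-\alpha)\operatorname{rms}(\Gamma^{(ij)})\Big].$$
The objective of [1], defined for $\Omega,\Gamma\succ0$, is
$$\mathcal L=-\tau(\ln\Omega)-\tau(\ln\Gamma)+\langle\Omega,\mathcal T\Gamma\rangle+p\lambda_pA(\Omega)+Mp\lambda_qB(\Gamma). \tag{3}$$
We allow all $\lambda_p,\lambda_q\ge0$.

Subgradients are taken with respect to $\langle\cdot,\cdot\rangle$. Those of $A$ and $B$ have zero diagonal. Since $\operatorname{avg}\le\operatorname{rms}$, every $R\in\partial B(\Gamma)$ satisfies
$$\operatorname{rms}(R^{(ij)})\le1,\qquad \|R\|_r\le\sqrt p. \tag{4}$$

## IV. Optimization

Call a pair *normalized* if $\langle\Sigma,\Omega\rangle=\langle S,\Gamma\rangle=1$. Its root-mean-square errors are
$$e_p=\|\Omega-\Omega^\diamond\|_r,\qquad e_q=\|\Gamma-\Gamma^\diamond\|_r .$$
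No other scaling does substantially better. Indeed, if $\|a\Omega-\Omega^\diamond\|_r=\delta\le1/(2b)$, then $|a-1|\le b\delta$ and $e_p\le C\delta$. The same holds for $\Gamma$.

For $\kappa_1,\kappa_2>0$ and $u,v\ge0$, consider the equations
$$\kappa_1\Omega^{-1}=\mathcal T\Gamma+R_1,\qquad R_1\in u\,\partial A(\Omega), \tag{5}$$
$$\kappa_2\Gamma^{-1}=\mathcal T^\dagger\Omega+R_2,\qquad R_2\in v\,\partial B(\Gamma). \tag{6}$$

### A. Flip-Flop With Rescaling

The matrix $a\Omega$ minimizes $\mathcal L(\cdot,a'\Gamma)$ exactly when (5) holds with $\kappa_1=1/(aa')$ and $u=p\lambda_p/a'$. Similarly, $a''\Gamma$ minimizes $\mathcal L(a\Omega,\cdot)$ exactly when (6) holds with $\kappa_2=1/(aa'')$ and $v=Mp\lambda_q/a$.

The algorithm of [1] rescales $a''\Gamma$ to unit Frobenius norm, so at a fixed point $a''$ may differ from $a'$. Let $\mathcal F$ be the set of normalized positive definite pairs that solve (5)–(6) for some $\kappa_1,\kappa_2,u,v,\alpha$. Up to scale, these are the fixed points of that algorithm over all tunings.

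### B. Stationary Points

At a stationary point of (3) we have $a''=a'$. Let $\mathcal S\subseteq\mathcal F$ consist of the solutions with $\kappa_1=\kappa_2$. Up to scale, $\mathcal S$ contains every local and global minimizer of (3), for every tuning.

Pairing (5) with $\Omega$ and (6) with $\Gamma$ gives
$$\kappa_1=\langle\Omega,\mathcal T\Gamma\rangle+uA(\Omega),\qquad \kappa_2=\langle\Omega,\mathcal T\Gamma\rangle+vB(\Gamma). \tag{7}$$
Hence $\kappa_1=\kappa_2$ is equivalent to the balance condition
$$uA(\Omega)=vB(\Gamma). \tag{8}$$
A threshold $v$ large enough to suppress noise in $\Gamma$ must therefore be matched by shrinkage of the edges of $\Omega$.

We also consider (3) under one of the constraints $\Omega_{11}=1$, $\operatorname{tr}\Omega=p$ or $\|\Omega\|_F=1$. A *constrained stationary point* has $\kappa_1=\kappa_2$ and an additional Lagrange term $mH$, $m\in\mathbb R$, on the right of (5). Here $H$ is $\operatorname{diag}(1,0,\dots,0)$, $I$ or $\Omega$, respectively.

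## V. Theoretical Analysis

Assume (B1)–(B3), and let $\eta=\|(\Omega^\diamond)^-\|_F$.

**Theorem 1.** W.h.p., every $(\Omega,\Gamma)\in\mathcal S$ has the following properties.

(i) Its errors satisfy
$$e_p+e_q\ge\frac{c}{\sqrt{K(1+\eta^2+p/n)}}. \tag{9}$$

(ii) If $\|\Gamma-\Gamma^\diamond\|_F\le r_q\sqrt{\ln n}$, then $\|\Omega-\Omega^\diamond\|_F\ge c/\sqrt K$.

(iii) If $\eta=0$, then
$$\|\Omega-\Omega^\diamond\|_F+\|\Gamma-\Gamma^\diamond\|_F\ge c\sqrt{M\min\{1,p/K\}} .$$

Parts (i) and (ii) also hold under the constraint $\Omega_{11}=1$. Part (ii) holds under the other two constraints if $\operatorname{diag}(\Sigma)$ is at $\|\cdot\|_r$-distance at least $1/b$ from every multiple of $I$ and every multiple of $\operatorname{diag}(\Omega^\diamond)$. $\bullet$

The last condition is met by $\Sigma=\operatorname{diag}(1,2,1,2,\dots)$, for example.

**Theorem 2.** The following statements hold w.h.p.

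(i) The set $\mathcal S$ contains an unpenalized solution ($u=v=0$) with $e_p+e_q\le C/\sqrt K$.

(ii) Suppose the nonzero off-diagonal entries of $\Omega^\diamond$ have magnitudes within a factor $b$ of one another. There is a constant $C_*$ such that, if $\eta^2\ge C_*(1+p/K)$, then $\mathcal S$ contains a pair with $e_p+e_q\le C/(\eta\sqrt K)$.

(iii) The set $\mathcal F$ contains a pair with $\|\Omega-\Omega^\diamond\|_F\le Cr_p$ and $\|\Gamma-\Gamma^\diamond\|_F\le C\sqrt{M/K}$. $\bullet$

**Corollary 1.** (a) Suppose the row edges are comparable as in Theorem 2(ii). If $\nu\le\mu$, or if $\eta^2\ge C_*(1+p/K)$, then w.h.p.
$$\inf_{\mathcal S}\,(e_p+e_q)\asymp\frac1{\sqrt{K(1+\eta^2)}}. \tag{10}$$

(b) Every model sequence satisfying (B1)–(B3) admits stationary points that are consistent in Frobenius norm if and only if $\nu<2\mu-1$. $\bullet$

Part (a) combines (9) with Theorem 2(i)–(ii). Part (b) follows from Theorems 1(iii) and 2(i), because $Mp/K\asymp n^{1+\nu-2\mu}$.

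*Remark 1.* In root-mean-square terms, the rates (2) give total error $(Kp)^{-1/2}$ up to a logarithm, so all $p$ rows act as replicates. In (10), the number $p$ is replaced by $1+\eta^2$. For edges of fixed strength, this is of the order of one plus the number of row edges. If that number is bounded and $p\le n$, then (9) shows that no tuning improves the order of the unpenalized error. $\Box$

*Remark 2.* Theorem 1(ii) applies to every row model. No stationary point attains both rates in (2), and one that attains $r_q$ estimates $\Omega$ no better than the one-window rate $K^{-1/2}$. For two chains with edges of fixed strength, $\eta^2\asymp p$, and Theorem 2(ii) shows that this rate is exact.

It follows that the fixed point in Theorem 2(iii) is not stationary for any tuning. The rescaling step thus changes the estimator. There is no conflict with Theorems 2 and 3 of [1], which concern single updates. $\Box$

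*Remark 3.* The proof of Theorem 1 uses only the diagonal entries of (5). It therefore permits any penalty on the off-diagonal entries of $\Omega$, including the adaptive and log-sum penalties suggested in [1], as long as the penalty on $\Gamma$ is unchanged.

Parts (i) and (iii) also hold for real i.i.d. matrix observations, where $M=1$ and $K=n$; see Appendix A. In particular, suppose $\eta=O(1)$. Every local minimizer of the i.i.d. likelihood with off-diagonal lasso penalties then has total Frobenius error at least $c\min\{1,\sqrt{p/n}\}$, with or without the constraint $\Omega_{11}=1$. The subproblem rate in that setting is $\sqrt{\ln(n)/n}$. $\Box$

We next turn to graph recovery. Let $p$ be divisible by four, and let $\Sigma$ and all $S_k$ be block diagonal with $2\times2$ blocks and unit diagonal. Each block of $\Sigma$ has off-diagonal entry $\theta\in[0,1/2]$. For every $k$, the off-diagonal entries of $S_k$ have modulus $1/4$ in the first half of the blocks and $1/2$ in the second half. Then $B^\diamond:=B(\Gamma^\diamond)=7/15$ for every $\alpha$. Define
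$$\theta_c=2\sqrt{B^\diamond}\,(Kp)^{-1/4}.$$

**Theorem 3.** Fix $\delta\in(0,1)$ in this example.

(i) If $\theta\le(1-\delta)\theta_c$, then w.h.p. no member of $\mathcal S$ has both graphs correct.

(ii) If $\theta\ge(1+\delta)\theta_c$, then w.h.p. some member of $\mathcal S$ has both graphs correct. $\bullet$

*Remark 4.* By Lemma 1(b) below, thresholding $\mathcal TI$ and $\mathcal T^\dagger I$ recovers both graphs once $np\ge C\theta^{-2}\ln n$. Stationary points need $Kp$ of order $\theta^{-4}$. When $\theta=0$, they fail however large the sample is. $\Box$

## VI. Conclusions

The subproblem rates of [1] extend to a fixed point of the rescaled flip-flop algorithm, but to no stationary point of the penalized likelihood. For stationary points we obtained the exact order (10), the exact range of consistency, and a sharp recovery threshold.

Our bounds on the size of the error do not match in general when $\nu>\mu$ and $\eta^2<C_*(1+p/K)$. Theorems 2 and 3(ii) establish existence, and we make no claim that a particular algorithm finds the penalized solutions.

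## Appendix A: Technical Lemma and Proof of Theorem 1

For a large constant $C_0$, set
$$\sigma=(Kp)^{-1/2},\qquad \epsilon=C_0\sqrt{\ln(n)/K},\qquad \zeta=C_0\sqrt{\ln(n)/(np)} .$$
By (B1),
$$\zeta=o(\sigma),\qquad \epsilon\sigma=o(\zeta),\qquad \epsilon\sqrt M\to0,\qquad \epsilon K^{-1/2}=o(n^{-1/2}).$$
Define the centered map $\mathcal NV=\mathcal TV-\langle S,V\rangle\Sigma$, and put $E=\mathcal N^\dagger\Omega^\diamond$. For normalized pairs,
$$\mathcal T\Gamma=\Sigma+\mathcal N\Gamma,\qquad \mathcal T^\dagger\Omega=S+\mathcal N^\dagger\Omega .$$

**Lemma 1.** The following hold w.h.p.

(a) The maps $\mathcal N$ and $\mathcal N^\dagger$ have norm at most $\epsilon$ with respect to $\|\cdot\|_r$. Moreover, for all $U,V$,
$$\|\mathcal NV\|_\infty\le\epsilon\|V\|_1/(Mp),\qquad \|\mathcal N^\dagger U\|_\infty\le\epsilon\|U\|_1/p .$$

(b) We have $\|\mathcal N\Gamma^\diamond\|_\infty,\|\mathcal NI\|_\infty\le\zeta$. For a given nonrandom $U$, we have $\|\mathcal N^\dagger U\|_\infty\le C\sigma\sqrt{\ln n}$ if $\|U\|=O(1)$, and $\langle U,\mathcal N\Gamma^\diamond\rangle=o(\sigma)$ if $\|U\|_r=O(1)$.

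(c) We have $\|\mathcal N\Gamma^\diamond\|\le Cn^{-1/2}$ and $\|E\|\le CK^{-1/2}$.

(d) Uniformly in $i,j$,
$$\operatorname{rms}(E^{(ij)})^2=(1+o(1))\,\frac{\sigma^2}{M}\sum_k[S_k]_{ii}[S_k]_{jj}.$$
In particular, $\|E\|_r\ge cK^{-1/2}$. $\bullet$

*Proof.* (a) The map $U\mapsto[\mathcal N^\dagger U]_k$ is an average of $K$ i.i.d. centered operators on a space of dimension $p^2$. Their norms are at most $C(1+\|X_{k\ell}\|^2/p)$, so their $j$th moments are at most $j!C^j$. The matrix Bernstein inequality [15, Thm. 6.2] bounds such an average by $C\sqrt{t/K}$ with probability at least $1-2p^2e^{-t}$, for $t\le K$. Take $t$ a large multiple of $\ln n$ and a union bound over $k$.

By the scalar Bernstein inequality, all averages $K^{-1}\sum_\ell\overline{[D_{k\ell}]_{ij}}[D_{k\ell}]_{i'j'}$ are within $\epsilon$ of their means. This gives the entrywise bounds.

(b) The entries in question are centered Gaussian quadratic forms. Their matrices have Frobenius norm $O(m^{-1/2})$ and operator norm $O(m^{-1})$, with $m=MKp$ or $m=Kp$. Apply the Hanson–Wright inequality [16]. The variable $\langle U,\mathcal N\Gamma^\diamond\rangle$ is centered with variance $O(1/(np^2))=o(\sigma^2)$.

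(c) The matrix $\mathcal T\Gamma^\diamond$ is the sample covariance of $2MKp$ independent real Gaussian vectors. Each block of $\mathcal T^\dagger\Omega^\diamond$ is the sample covariance of $Kp$ complex ones. With $m\ge p$ vectors, the operator error is at most $C\sqrt{p/m}$ with probability at least $1-2e^{-p}$ [16].

(d) The variables $|[E_k]_{ij}|^2/\sigma^2$ are independent over $k$, have means $[S_k]_{ii}[S_k]_{jj}$, and have bounded moments of every order. Their centered average has $2m$th moment $O_m(M^{-m})$. It therefore exceeds $M^{-1/4}$ in modulus with probability $O_m(M^{-m/2})$. Since $M$ grows as a power of $n$, a large fixed $m$ permits a union bound over $i,j$. $\Box$

All remaining arguments are deterministic on this event, with (b) applied to a bounded number of matrices.

*Proof of Theorem 1.* Write $\kappa=\kappa_1=\kappa_2$, $\beta=vB(\Gamma)$ and $\Delta=\Omega-\Omega^\diamond$. In Steps 1 and 2, suppose that
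$$e_q+\epsilon e_p\le c_1K^{-1/2} \tag{11}$$
for a small constant $c_1$. Then $e_p,e_q\to0$. Also, by Lemma 1(a) and (c), $\|\mathcal N\Gamma\|_r\le Cn^{-1/2}$.

*Step 1: a lower bound on $\beta$.* By (6),
$$Y:=\kappa\Gamma^{-1}=S+E+F,\qquad F=\mathcal N^\dagger\Delta+R_2 .$$
By (4), $\|F\|_r\le\epsilon e_p+v\sqrt p$. Furthermore,
$$(\Gamma^\diamond-\Gamma)Y=(1-\kappa)I+\Gamma^\diamond(E+F). \tag{12}$$

Let $W=\Gamma^\diamond E-\tau(\Gamma^\diamond E)I$. Then $\tau(W)=0$ and $\|W\|\le CK^{-1/2}$. Since $\tau(\Gamma^\diamond E)=\langle\Omega^\diamond,\mathcal N\Gamma^\diamond\rangle=o(\sigma)$, we have
$$\tau(W\Gamma^\diamond E)\ge b^{-2}\|E\|_r^2-o(\sigma^2)\ge c/K .$$
Multiply (12) by $W$ and apply $\tau$. This yields
$$c/K\le\|W\|\big(e_q\|Y\|_r+b\|F\|_r\big).$$
As $\|Y\|_r\le C+\|F\|_r$, it follows that
$$K^{-1/2}\le C\big(e_q+\epsilon e_p+v\sqrt p\big).$$
For small $c_1$, (11) now forces $v\ge c\sigma$.

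Restrict the sum defining $B$ to the true edges. By (B3) and the Cauchy–Schwarz inequality, $B(\Gamma)\ge1/b-Ce_q$. Therefore
$$\beta\ge c\sigma. \tag{13}$$

*Step 2: an upper bound on $\beta$.* Let $J_0=\operatorname{diag}(\Omega^\diamond)$, $J=J_0/\langle J_0,\Sigma\rangle$ and $U=J-\Omega^\diamond$. We have $\langle J_0,\Sigma\rangle\ge c$ and $|\langle J_0,\Sigma\rangle-1|\le b\|J_0-\Omega^\diamond\|_r$. Hence $\|U\|_r\le C\eta/\sqrt p\le C$.

Since $J$ is diagonal, (5) gives
$$\kappa\langle J,\Omega^{-1}\rangle=1+\langle J,\mathcal N\Gamma\rangle .$$
Use $\Omega^{-1}\succeq\Sigma-\Sigma\Delta\Sigma$, together with $J\succeq0$ and $\langle\Omega^\diamond,\Sigma\Delta\Sigma\rangle=\langle\Sigma,\Delta\rangle=0$. These imply
$$\langle J,\Omega^{-1}\rangle\ge1-b^2\|U\|_re_p .$$
Thus $\kappa\le4$ for large $n$, and
$$\kappa\le1+\langle J,\mathcal N\Gamma\rangle+4b^2\|U\|_re_p .$$

On the other hand, (7) gives $\kappa=1+\langle\Omega,\mathcal N\Gamma\rangle+\beta$. Subtracting,
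$$\beta\le4b^2\|U\|_re_p+\langle U-\Delta,\mathcal N\Gamma\rangle .$$
By Lemma 1, $|\langle U,\mathcal N\Gamma\rangle|\le o(\sigma)+\epsilon\|U\|_re_q$ and $|\langle\Delta,\mathcal N\Gamma\rangle|\le Cn^{-1/2}e_p$. Combining these bounds with (13),
$$\big(\|U\|_r+n^{-1/2}\big)e_p+\epsilon\|U\|_re_q\ge c\sigma. \tag{14}$$

*Step 3: the three bounds.* Every stationary point either violates (11) or satisfies (14). Hence
$$e_p+e_q\ge cK^{-1/2}\min\Big\{1,\big(\eta+\sqrt{p/n}\big)^{-1}\Big\},$$
which proves (i).

In (ii), $e_q\le\sigma\ln n$, and we may assume $e_p\le\sigma$. Then (11) holds and $\epsilon e_q=o(\sigma)$. So (14) gives $e_p\ge c\sigma$, which is the claim.

In (iii), $U=0$. If (14) holds, then $\sqrt p\,e_p\ge c\sqrt{n/K}\ge c\sqrt M$. If (11) fails, multiply it by $\sqrt{Mp}$ and use $\epsilon\sqrt M\to0$. The total Frobenius error is then at least $c\sqrt{Mp/K}$.

*Step 4: constraints.* Step 1 and the second identity in (7) do not involve (5), so they remain valid. Under $\Omega_{11}=1$, replace the first entry of $J_0$ by zero. Then $\langle J,H\rangle=0$ and $\|U\|_r\le C(1+\eta)/\sqrt p$, and the proofs of (i) and (ii) are unchanged.

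For the other constraints, let $H^\diamond$ be $I$ or $\Omega^\diamond$, respectively. By assumption there is a diagonal $J$ with
$$\|J\|_r=1,\qquad \langle J,H^\diamond\rangle=0,\qquad \langle J,\Sigma\rangle\ge1/b .$$
As in (ii), assume $e_p\le\sigma$ and $e_q\le\sigma\ln n$. Then $\|\Delta\|_F\to0$, so $\|\Omega^{-1}-\Sigma\|_r\le Ce_p$.

Applying $\tau$ to the constrained form of (5) gives $|m|\le C(1+\kappa)$. Pairing that equation with $J$ gives
$$|\kappa-1|\le C(1+\kappa)e_p+o(\sigma).$$
Since $\langle\Omega,\mathcal N\Gamma\rangle=o(\sigma)$, (7) implies $\beta\le Ce_p+o(\sigma)$. Now (13) gives $e_p\ge c\sigma$. $\Box$

For real i.i.d. observations, Lemma 1(a)–(c) have the same proofs. From (d) we used only $\|E\|_r\ge cK^{-1/2}$, which remains true. Indeed, a standard sample covariance $\hat I$ of $m\ge p$ Gaussian vectors satisfies $m\|\hat I-I\|_F^2/p^2\to1$ in probability as $p\to\infty$. The relations $\epsilon\sqrt M\to0$ and $\epsilon K^{-1/2}=o(n^{-1/2})$ also persist. This proves the extension in Remark 3.

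## Appendix B: Proof of Theorem 2

Let $h(Y)$ denote the normalized multiple of $Y^{-1}$, in either factor. On matrices with eigenvalues in a fixed compact subset of $(0,\infty)$, the map $h$ is Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_r$.

*Proof of Theorem 2(i).* Starting at the true pair, iterate
$$(\Omega,\Gamma)\mapsto\big(h(\mathcal T\Gamma),\,h(\mathcal T^\dagger\Omega)\big).$$
The maps $\mathcal T$ and $\mathcal T^\dagger$ preserve the semidefinite order, so Lemma 1(c) shows that they are bounded in operator norm. Hence the iteration is $C$-Lipschitz in $\|\cdot\|$ on a small fixed operator-norm ball around the truth. On normalized pairs in that ball, it is $C\epsilon$-Lipschitz in $\|\cdot\|_r$ by Lemma 1(a).

The first increment has operator norm at most $CK^{-1/2}$. While the iterates remain in the ball, the $(j+1)$st increment has operator norm at most
$$CK^{-1/2}\min\big\{C^j,\ \sqrt{Mp}\,(C\epsilon)^j\big\}.$$
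By (B1), there is a fixed $j_0$ with $\sqrt{Mp}(C\epsilon)^{j_0}\le1$. These bounds therefore sum to $O(K^{-1/2})$. The iterates stay in the ball and converge. Their limit solves (5)–(6) with $u=v=0$, so it satisfies (8). $\Box$

For the other parts, take $\alpha=0$ and $v=4b\sigma$. Let $s$ be the number of nonzero off-diagonal entries of $\Omega^\diamond$, and put $\rho=\sqrt{s/p}\le C$. Given a normalized Hermitian pair, let $\Omega^+$ and $\Gamma^+$ be the normalized minimizers over $X\succ0$ of
$$-\tau(\ln X)+\langle\mathcal T\Gamma,X\rangle+uA(X),\qquad -\tau(\ln X)+\langle\mathcal T^\dagger\Omega,X\rangle+vB(X). \tag{15}$$
Every fixed point of this update lies in $\mathcal F$.

**Lemma 2.** Let $u\ge2\zeta$, $w=\zeta+\epsilon e_q+u\rho$ and $w'=\sigma+\epsilon e_p$. Suppose $\sqrt p\,w$ and $\sqrt{Mp}\,w'$ are below a small constant. Then the update exists, is continuous in $(\Omega,\Gamma,u)$, and satisfies
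$$\|\Omega^+-\Omega^\diamond\|_r\le Cw,\qquad u\,|A(\Omega^+)-A(\Omega^\diamond)|\le Cw^2,$$
$$\|\Gamma^+-\Gamma^\diamond\|_r\le Cw',\qquad v\,|B(\Gamma^+)-B(\Gamma^\diamond)|\le Cw'^2.\quad\bullet$$

*Proof.* We follow [13]. By Lemma 1,
$$|\langle\mathcal N\Gamma,\Delta\rangle|\le(\zeta+\epsilon e_q)\|\Delta\|_r+\zeta A(\Delta).$$
Splitting $\Delta$ over the true support and its complement gives
$$A(\Omega^\diamond+\Delta)-A(\Omega^\diamond)\ge A(\Delta)-2\rho\|\Delta\|_r .$$
For $\|\Delta\|_F\le1/(2b)$, the first objective in (15) at $\Omega^\diamond+\Delta$ thus exceeds its value at $\Omega^\diamond$ by at least
$$\frac{\|\Delta\|_r^2}{8b^2}+\frac u2A(\Delta)-2w\|\Delta\|_r .$$

This is positive on the sphere $\|\Delta\|_r=17b^2w$. By strict convexity, the unique minimizer lies inside the sphere and depends continuously on the inputs. It also satisfies $uA(\Delta)\le Cw^2$.

Normalization multiplies the minimizer by $1+O(w)$. Since $uA(\Omega^\diamond)\le Cu\rho\le Cw$, the first two bounds follow.

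The proof for $\Gamma^+$ is the same. It uses (B3) and the bound $|\langle E,\Delta\rangle|\le2b\sigma(\|\Delta\|_r+B(\Delta))$ from Lemma 1(d). $\Box$

*Proof of Theorem 2(ii).* Put
$$g=\frac1{\eta\sqrt K},\qquad u_*=\frac{vB(\Gamma^\diamond)}{A(\Omega^\diamond)} .$$
The assumption on edge magnitudes gives $\rho\eta/(b\sqrt p)\le A(\Omega^\diamond)\le C$. Hence $u_*\rho\le Cg$ and $u_*\ge c\sigma\ge4\zeta$. Also, $\sigma\le Cg$.

Consider the compact convex set of normalized Hermitian pairs with $e_p,e_q\le C_1g$, and let $u\in[u_*/2,2u_*]$. For large $n$ we have $w,w'\le Cg$, with $C$ independent of $C_1$. Moreover,
$$\sqrt p\,g=\frac{\sqrt{p/K}}{\eta}\le C_*^{-1/2},\qquad \frac{g^2}{\sigma}=\frac{\sqrt{p/K}}{\eta^2}\le C_*^{-1},$$
and
$$\sqrt{Mp}\,w'\le\sqrt{M/K}+C_1\epsilon\sqrt M\sqrt p\,g\to0 .$$
For large $C_*$ and $C_1$, Lemma 2 applies, and the update maps this set of pairs into itself.

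Update $u$ at the same time by
$$u^+=\text{the projection of }u+vB(\Gamma)-uA(\Omega)\text{ onto its interval}. \tag{16}$$
Brouwer's theorem gives a joint fixed point. At that point, Lemma 2 yields
$$vB(\Gamma)-uA(\Omega)=(1-u/u_*)\,vB(\Gamma^\diamond)+O(\sigma/C_*).$$
For large $C_*$, this is positive at the left endpoint and negative at the right endpoint. Neither endpoint can be fixed by (16), so (8) holds. $\Box$

*Proof of Theorem 2(iii).* Fix $u=2\zeta$. Since $\epsilon\sigma=o(\zeta)$ and $\zeta=o(\sigma)$, Lemma 2 shows that the update preserves $\{e_p\le C_1\zeta,\ e_q\le C_1\sigma\}$ for large $C_1$. Brouwer's theorem gives the required member of $\mathcal F$. $\Box$

## Appendix C: Proof of Theorem 3

Call a matrix *paired* if it vanishes outside the $2\times2$ blocks of the example. A paired positive semidefinite matrix has entrywise $\ell_1$ norm at most twice its trace. By Lemma 1(a), normalized positive semidefinite paired $\Omega,\Gamma$ therefore satisfy
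$$\|\mathcal T\Gamma-\Sigma\|_\infty+\|\mathcal T^\dagger\Omega-S\|_\infty\le C\epsilon. \tag{17}$$

Suppose such a pair is positive definite and solves (5)–(6) inside the blocks. Put $Y_1=\kappa_1\Omega^{-1}$ and $Y_2=\kappa_2\Gamma^{-1}$. Their diagonals equal those of $\mathcal T\Gamma$ and $\mathcal T^\dagger\Omega$.

Write an off-diagonal equation as $y=t+r$, where $t$ is the data term and $r$ the subgradient term. The corresponding precision entry is a negative multiple of $y$. When that entry is nonzero, $r$ is a nonnegative multiple of it. In all cases,
$$|t|=|y|+|r|. \tag{18}$$
In the row equations, $y$ is the soft-thresholded value of $t$ at level $u$. By (17) and (18), the eigenvalues of $Y_1$ and $Y_2$ lie in $[1/3,2]$. In particular, $\kappa_1,\kappa_2\asymp1$.

**Lemma 3.** Suppose also that $\min\{u,\theta\}=O(\sqrt\sigma)$. Let $x=\|\mathcal N\Gamma\|_\infty$ and $x'=\|\mathcal N^\dagger\Omega-E\|_\infty$. Then
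$$\kappa_1\to1,\qquad e_q\le C(\sigma+v),\qquad x+x'=o(\sigma+v).\quad\bullet$$

*Proof.* Obtain $Y_0$ by soft-thresholding the off-diagonal entries of $\Sigma$ at level $u$. Then $\|Y_1-Y_0\|_r\le Cx$ and $\|Y_0-\Sigma\|_r=O(\sqrt\sigma)$. By (17), $\kappa_1=1/\langle\Sigma,Y_1^{-1}\rangle\to1$.

Let $P$ be the adjacency matrix of the matching. We have $\|\Omega-h(Y_0)\|_r\le Cx$. The matrix $h(Y_0)-\Omega^\diamond$ is a linear combination of $I$ and $P$ with coefficients $O(\sqrt\sigma)$. Lemma 1(a) and (b) give
$$x'\le C\epsilon x+o(\sigma),\qquad x\le\zeta+C\epsilon e_q .$$
Finally, (4) and Lemma 1(d) give
$$e_q\le C\|Y_2-S\|_r\le C(\sigma+x'+v).$$
Substitute these inequalities into one another and use $\zeta=o(\sigma)$. $\Box$

The off-diagonal entry of a block of $\Omega$ has modulus $\kappa_1(|t|-u)_+/d$. Here $|t-\theta|\le x$, and $d$ is the determinant of the block of $Y_1$. We have $d\le1+o(1)$, and $d\to1$ if $\theta\to0$. Under the hypothesis of Lemma 3, it follows that
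$$uA(\Omega)\ge(1-o(1))\,u(\theta-x-u)_+, \tag{19}$$
$$uA(\Omega)\le(1+o(1))\,(\theta+x)^2/4\qquad\text{if }\theta\to0. \tag{20}$$

*Proof of Theorem 3(i).* Suppose a stationary point has both graphs correct. It is paired, and Lemma 3 applies because $\theta=O(\sqrt\sigma)$. Let $\beta$ be the common value in (8).

We first bound $B(\Gamma)$ from below. Take a column edge of strength $1/4$. Its estimated vector $\phi\in\mathbb C^M$ is nonzero. If $r\in\mathbb C^M$ is the corresponding subgradient term, then
$$\frac1M\sum_k|r_k||\phi_k|=v\big[\alpha\operatorname{avg}(\phi)+(1-\alpha)\operatorname{rms}(\phi)\big]\ge v\operatorname{avg}(\phi).$$
Hence $v\le\max_k|r_k|\le1/4+o(1)$, by (17) and (18).

On each edge of strength $1/2$, (4) and (18) now give $\operatorname{avg}(y)\ge1/2-v-o(1)\ge1/5$. Thus $B(\Gamma)\ge c$, and so $v\le C\beta$.

By (17) and (20), $\beta\to0$. Lemma 3 gives $x=o(\sigma+\beta)$. Substituting this into (20), we obtain
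$$\beta\le\theta^2/4+o(\sigma)\le\big((1-\delta)^2+o(1)\big)B^\diamond\sigma. \tag{21}$$
Consequently $v=O(\sigma)$, $x'=o(\sigma)$ and $B(\Gamma)\to B^\diamond$.

For $i,j$ in different blocks, the entries of $\Gamma^{-1}$ and $S$ vanish. By (4), (6) and Lemma 1(d),
$$v\ge\operatorname{rms}\big((\mathcal N^\dagger\Omega)^{(ij)}\big)=(1+o(1))\sigma .$$
Thus $\beta\ge(1-o(1))B^\diamond\sigma$, which contradicts (21). $\Box$

*Proof of Theorem 3(ii).* Take
$$\alpha=0,\qquad v=(1+\delta)\sigma,\qquad u_1=(1+\delta)\theta_c/2 .$$
Restrict both minimizations in (15) to paired matrices. By (17), they have unique minimizers that depend continuously on the inputs, over the compact convex set of normalized positive semidefinite paired $(\Omega,\Gamma)$. Update $u\in[0,u_1]$ by (16). Brouwer's theorem gives a fixed point, which solves (5)–(6) inside the blocks.

By Lemma 3, $x,x'=o(\sigma)$ and $vB(\Gamma)=(1+\delta+o(1))B^\diamond\sigma$. Since this is positive, $u=0$ is not fixed by (16). At $u=u_1$, we have $\theta\ge2u_1$, so (19) gives
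$$uA(\Omega)\ge(1-o(1))u_1^2=\big((1+\delta)^2-o(1)\big)B^\diamond\sigma>vB(\Gamma).$$
That endpoint is not fixed either. Hence (8) holds, and $u=vB(\Gamma)/A(\Omega)\ge c\sigma$.

Outside the blocks, (5) and (6) require
$$|[\mathcal N\Gamma]_{ij}|\le u,\qquad \operatorname{rms}\big((\mathcal N^\dagger\Omega)^{(ij)}\big)\le v .$$
The first holds because $x=o(\sigma)$. The second holds because its left side is $(1+o(1))\sigma$, uniformly in $i,j$. The pair therefore belongs to $\mathcal S$.

Every row edge is present, since $|t|\ge\theta-x>u$. Every column edge is present, since $\operatorname{avg}(y)\ge1/4-v-o(1)>0$. The pair has no other edges. $\Box$
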